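# Breakdown of the Null Space Flow and a Square Root Law for Random Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study null space algorithms that take any fixed number of null steps per range space step, allowing the constraint Jacobian to lose rank. For analytic constraints with bounded level sets, we prove that the continuous form of such an algorithm, started from almost any point, can break down only at a singular point where a certain quadratic form on the null space is positive semidefinite. Every such point with a definite form does cause breakdown from an open set. For $m$ Gaussian (Kostlan) polynomial constraints of degree $2\le d\le e^{o(n)}$ on the $n$-dimensional sphere, we show that $n-m\ge(1+\varepsilon)\sqrt{2n\log_3 d}$ suffices, with high probability, to avoid breakdown from all but an exponentially small fraction of the starting points. If $d$ also grows faster than every power of $n$, this is the sharp threshold for avoiding breakdown almost everywhere. When there is no breakdown and the feasible set is regular, the algorithm with a sufficiently small step length approaches the set of KKT points.

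## 1 Introduction

Our subject is the global behaviour of null space algorithms for the problem

$$\min f(x) \tag{1.1}$$

subject to

$$c(x)=0, \tag{1.2}$$

with $n$ variables, $m<n$ constraints and $p=n-m$ degrees of freedom. Put $g=\nabla f$ and $A=(\nabla c_1,\dots,\nabla c_m)$. A point is *regular* if $A$ has rank $m$ there, and *singular* otherwise. At a regular point, let the columns of $Z$ be an orthonormal basis of the null space of $A^T$, and let $P=ZZ^T$. Given a positive definite matrix $B$, the range space step and the null step are

$$v=-(A^T)^+c,\qquad h=-Z(Z^TBZ)^{-1}Z^Tg. \tag{1.3}$$

Yuan (2001) proposed taking null steps more often than range space steps. He analysed the local effect of a second null step, and left globalization for later work. If each range space step is accompanied by $q$ null steps and all steps are damped, the iterates follow the *null space flow*

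$$\dot x=v(x)+q\,h(x). \tag{1.4}$$

Such flows go back to Tanabe (1980) and Yamashita (1980). See also Feppon, Allaire and Dapogny (2020) and Goyens and Feppon (2026). Along a trajectory,

$$c(x(t))=e^{-t}c(x_0). \tag{1.5}$$

Hence a bounded trajectory becomes feasible in the limit unless it runs into the singular set in finite time. We call this event *breakdown*.

The usual convergence theory excludes breakdown by assuming that $A$ has full rank wherever the method goes. The danger is real. Powell (1970) showed that Newton's method with line searches can stop at a singular point that is not stationary for $\|c\|$. Related failures were studied by Wächter and Biegler (2000) and by Byrd, Marazzi and Nocedal (2004). We ask which singular points matter, whether the answer depends on $q$, and how large the null space must be for the danger to disappear.

The first two questions are answered in Section 2, for analytic constraints with bounded level sets. Apart from a null set of starting points, breakdown occurs only where a quadratic form in $p+1$ variables is positive semidefinite. For generic constraints, breakdown has positive probability exactly when some weighted norm $\|Wc\|$ has an infeasible strict local minimizer. This condition does not involve $f$, $B$ or $q$.

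The proof combines three known ideas: the rescaling of Branin (1972), the use of Sard's theorem by Smale (1976) for square systems, and the stable manifold argument of Lee, Simchowitz, Jordan and Recht (2016). The distinction between definite and indefinite singular points is familiar in spacecraft control (Margulies and Aubrun (1978)) and in parametric optimization (Jongen, Jonker and Twilt (1986)).

Our main result, Theorem 3.7, addresses the third question for the random polynomial systems on the sphere studied by Shub and Smale (1993), with degree $2\le d\le e^{o(n)}$. With high probability, slightly more than

$$p_*(d)=\sqrt{2n\log_3d} \tag{1.6}$$

degrees of freedom prevent breakdown from all but an exponentially small fraction of the starting points. For quadratic constraints, $p\ge1.13\sqrt n$ is enough. The result therefore reaches the case $p\ll n$, for which reduced Hessian methods are designed. When $d$ grows faster than every power of $n$, (1.6) is a sharp threshold: above it almost no trajectory breaks down, and below it an open set of trajectories does.

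The closest work that we know is that of Montanari and Subag (2023, 2024). Their analysis of gradient descent for such systems needs $m$ to be a small fraction of $n$. For $d\le n^2$ they also give a polynomial time algorithm, based on directions of negative curvature, with $p$ of order $\sqrt{n\log n}$. Our theorem concerns the classical method, which uses only first derivatives. It allows any smooth objective, and for fixed $d$ it needs only $O(\sqrt n)$ degrees of freedom. Unlike their result, it gives no bound on the running time.

Section 3 proves the results on random constraints, and Section 4 gives two examples.

## 2 The Algorithm and Its Convergence

Fix an integer $q\ge1$ and a step length $\alpha>0$, and write $\bar B_k=Z_k^TB(x_k)Z_k$. One iteration is

$$\begin{aligned}
x_k^1&=x_k+\alpha(v_k+h_k),\\
x_k^{j+1}&=x_k^j-\alpha Z_k\bar B_k^{-1}Z_k^TP(x_k^j)g(x_k^j),\qquad 1\le j<q,\\
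x_{k+1}&=x_k^q .
\end{aligned}\tag{2.1}$$

For $\alpha=1$, the choice $q=1$ is the two sided reduced Hessian method and $q=2$ is Yuan's iteration.

We first study the flow (1.4), in which $q$ may be any nonnegative number. The variables range over $X=\Re^n$ or over the unit sphere $X=S^n\subset\Re^{n+1}$. On the sphere, derivatives and steps are taken in the tangent space. This is the same as working in $\Re^{n+1}$ with the extra constraint $\|x\|^2=1$ and starting on the sphere. Throughout, $C$ denotes a constant that may change from line to line.

**Assumption 2.1** *The mapping $c$ is real analytic on $X$ and has a regular point, and the sets $\{x:\|c(x)\|\le r\}$ are bounded. The function $f$ is $C^2$. The matrix $B(x)$ is symmetric positive definite and is a $C^1$ function of $x$.*

By analyticity, almost every point is regular. For regular $x_0$, let $[0,T)$ be the maximal interval on which (1.4) has a solution consisting of regular points. Breakdown means that $T<\infty$.

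**Definition 2.2** *A singular point $x$ is **simple** if $A(x)$ has rank $m-1$ and $c(x)$ is not in the range of $A(x)^T$. There is then a unique unit vector $\lambda$ with*

$$A(x)\lambda=0,\qquad \lambda^Tc(x)>0. \tag{2.2}$$

*Let $Q$ be the Hessian of $\lambda^Tc$ at $x$, restricted to the $(p+1)$-dimensional null space of $A(x)^T$. We call $x$ a **weak trap** if $Q\succeq0$, and a **trap** if $Q\succ0$.*

Since $x$ is a critical point of $\lambda^Tc$, these notions do not depend on the coordinates in $X$.

Put $\omega=\det(A^TA)$. For a unit vector $e\in\Re^m$, let $A_e$ be the matrix of gradients of the $m-1$ components of $c$ in an orthonormal basis of $e^\perp$. Empty determinants equal one. We need two lemmas, both under Assumption 2.1.

**Lemma 2.3** *Let $F=\omega(v+qh)$ at regular points and $F=0$ at singular points. Then $F$ is $C^1$. At singular points its derivative equals that of $F_0=-A\operatorname{adj}(A^TA)c$.*

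**Proof** The field $F_0$ is analytic and equals $\omega v$ at regular points. It vanishes at singular points, because $\|F_0\|^2=\omega\,c^T\operatorname{adj}(A^TA)c$.

Let $\sigma$ be the least singular value of $A$, and work in a bounded set. Differentiating $P=I-AA^+$ gives $\|DP\|\le C/\sigma$. Since $h=-(PBP+I-P)^{-1}Pg$, we obtain

$$\|h\|\le C,\qquad \|Dh\|\le C/\sigma. \tag{2.3}$$

As $\omega$ is the sum of the squared maximal minors of $A$, we have $\omega\le C\sigma^2$ and $\|\nabla\omega\|\le C\sigma$. Thus $\omega h=O(\sigma^2)$ and $D(\omega h)=O(\sigma)$. The function $\sigma$ is locally Lipschitz, so the extension of $\omega h$ by zero is $C^1$ and has derivative zero at singular points. **QED**

**Lemma 2.4** *For almost every $x_0$ the following holds. If $T<\infty$, then $x(t)$ tends to a simple singular point $x^*$ as $t\to T$. Moreover, $DF(x^*)$ maps the null space of $A(x^*)^T$ into itself, and acts there as a negative multiple of $Q$.*

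**Proof** By Sard's theorem, the critical values of $\varphi=c/\|c\|$ form a null set in $S^{m-1}$. Almost every point is regular and infeasible, and $\varphi$ is a submersion at such points. Hence, for almost every $x_0$, the direction $\theta=\varphi(x_0)$ is a regular value of $\varphi$.

For such $\theta$, the matrix $A_\theta$ has full column rank on $M=\varphi^{-1}(\theta)$. So $M$ is an analytic manifold of dimension $p+1$, with tangent space $\{u:A^Tu\in\Re\theta\}$. Let $r$ be the restriction of $\theta^Tc=\|c\|$ to $M$, and let $\nabla r$ be its gradient in $M$. This is the projection of $A\theta$ on the null space of $A_\theta^T$. Therefore

$$\omega=\det(A_\theta^TA_\theta)\,\|\nabla r\|^2\quad\text{on }M. \tag{2.4}$$

The solutions of $A^Tu=-c$ are the tangent vectors $u$ of $M$ with $u^T\nabla r=-r$. The shortest is $v=-r\nabla r/\|\nabla r\|^2$, so

$$F_0=-r\det(A_\theta^TA_\theta)\,\nabla r\quad\text{on }M. \tag{2.5}$$

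Suppose that $T<\infty$, and put $r_*=e^{-T}\|c(x_0)\|$. By (1.5), the trajectory stays in a compact subset of $M$ and approaches the compact set $\{r=r_*\}$. The gradient inequality of Łojasiewicz (1963) gives $\beta\in(0,1)$ such that $|r-r_*|^\beta\le C\|\nabla r\|$ near that set. Together with (2.3), this yields $\|\dot x\|\le C(T-t)^{-\beta}$. So the trajectory has a limit $x^*$, which is singular because $T$ is maximal.

Since $A_\theta$ has full rank, $A(x^*)$ has rank $m-1$ and its null vector $\lambda$ is not orthogonal to $\theta$. Thus $x^*$ is simple, and the tangent space of $M$ at $x^*$ is the null space of $A(x^*)^T$. On $M$ we have $\lambda^Tc=(\lambda^T\theta)r$, and $x^*$ is a critical point of $\lambda^Tc$ in $X$. Hence the Hessian of $r$ at $x^*$ is $Q/(\lambda^T\theta)$, where $\lambda^T\theta>0$. The last assertion follows from (2.5) and Lemma 2.3. **QED**

These lemmas locate the points of breakdown.

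**Theorem 2.5** *Let Assumption 2.1 hold.*

*(i) For almost every $x_0$, either $T=\infty$, or $x(t)$ tends to a weak trap $x^*$ with $c(x^*)=e^{-T}c(x_0)$.*

*(ii) Every trap is an infeasible strict local minimizer of $\|Wc\|$ for some nonsingular matrix $W$.*

*(iii) Every infeasible strict local minimizer of such a norm has a neighbourhood in which all regular starting points lead to breakdown, for all $f$, $B$ and $q$.*

**Proof** (i) Let $E$ be the set of zeros of $F$ at which $DF$ has a positive eigenvalue. By the centre stable manifold theorem (Shub (1987), Theorem III.7, applied to the time one map), each point of $E$ has an open neighbourhood with the following property. The points whose forward $F$-orbits stay in it lie in a $C^1$ submanifold of dimension less than $n$.

Countably many such neighbourhoods cover $E$. An orbit that converges to a point of $E$ stays in one of them from some integer time onwards. The flow maps of $F$ are local diffeomorphisms, so the starting points of these orbits form a null set.

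A trajectory as in Lemma 2.4 is a reparametrized orbit of $F$. In the new parameter it takes infinite time to approach the zero $x^*$. If $x^*$ is not a weak trap, then $x^*\in E$ by Lemma 2.4. This proves (i).

(ii) Let $x^*$ be a trap. Rescale $\lambda$ so that $\lambda^Tc(x^*)=1$, and put $\Pi=I-c(x^*)\lambda^T$. For $K>0$, the function

$$\psi=\tfrac12(\lambda^Tc)^2+\tfrac K2\|\Pi c\|^2$$

equals $\|Wc\|^2$ for a nonsingular $W$. At $x^*$ we have $\Pi c=0$ and $\Pi A^T=A^T$. So $\nabla\psi=0$ and $\nabla^2\psi=\nabla^2(\lambda^Tc)+KAA^T$ there. Since $Q\succ0$, this matrix is positive definite for large $K$.

(iii) Take a closed ball about the minimizer $x^*$ on which $x^*$ is the only minimizer of $\|Wc\|$. Consider a regular starting point in the ball at which $\|Wc\|$ is less than its minimum on the boundary. By (1.5), the trajectory cannot leave the ball. Thus $e^{-t}\|Wc(x_0)\|\ge\|Wc(x^*)\|>0$ for $t<T$, and $T$ is finite. **QED**

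For generic constraints the gap between weak traps and traps disappears. For a unit vector $\theta$, define

$$\Phi(x,\lambda,t)=\big(c(x)-t\theta,\ A(x)\lambda\big),\qquad \lambda\in S^{m-1},\ t>0. \tag{2.6}$$

Consider a zero of $\Phi$ with $\lambda^T\theta>0$ at which $A$ has rank $m-1$. Split $\Re^m$ into $\lambda^\perp$ and $\Re\lambda$. The derivative of $\Phi$ is then

$$\begin{pmatrix}A_\lambda^T&0&*\\0&0&-\lambda^T\theta\\ \nabla^2(\lambda^Tc)&A_\lambda&0\end{pmatrix},$$

which gives

$$|\det D\Phi|=(\lambda^T\theta)\,\det(A_\lambda^TA_\lambda)\,|\det Q|. \tag{2.7}$$

**Corollary 2.6** *Let $X=\Re^n$, let $c^0$ be analytic, and put $c(x)=c^0(x)+Lx+b$. For almost every $(L,b)$ for which Assumption 2.1 holds, the following are equivalent.*

*(a) For some $f$, $B$ and $q$, breakdown occurs from a set of positive measure.*

*(b) Some norm $\|Wc\|$, with $W$ nonsingular, has an infeasible strict local minimizer.*

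*(c) There is a nonempty open set from which breakdown occurs for all $f$, $B$ and $q$.*

**Proof** Theorem 2.5(iii) shows that (b) implies (c), which implies (a). The derivative of $\Phi$ with respect to $(L,b)$ is surjective. By the theorems of Sard and Fubini, for almost every $(L,b)$ and then for almost every $\theta$, all zeros of $\Phi$ are nondegenerate. By (2.7), every weak trap with $\varphi(x)=\theta$ is then a trap. Almost every $x_0$ has such a direction $\varphi(x_0)$. So (a) implies (b), by Theorem 2.5(i) and (ii). **QED**

We now return to the iteration.

**Theorem 2.7** *Let $X=\Re^n$, let Assumption 2.1 hold, and let all feasible points be regular. If the trajectory from $x_0$ does not break down, there is $\bar\alpha>0$ such that, for $0<\alpha\le\bar\alpha$, the iterates (2.1) are well defined and bounded, $c(x_k)\to0$, and $Z_k^Tg_k\to0$.*

**Proof** Put $e_k=\|c_k\|+\|P_kg_k\|$. The function $Pg$ is Lipschitz near any compact set of regular points. For $x_k$ in such a set and small $\alpha$, it follows that

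$$x_{k+1}=x_k+\alpha(v_k+qh_k)+\delta_k,\qquad A_k^T\delta_k=0,\qquad\|\delta_k\|\le C\alpha^2e_k. \tag{2.8}$$

Choose $r>0$ so that the compact set $\Omega=\{\|c\|\le r\}$ contains only regular points. The trajectory reaches $\{\|c\|\le r/2\}$ in finite time. By (2.8) and the error bound for Euler's method, the iterates reach $\Omega$ when $\alpha$ is small.

For $x_k\in\Omega$, (2.8) gives, with some $\gamma>0$,

$$\begin{aligned}\|c_{k+1}\|&\le(1-\alpha)\|c_k\|+C\alpha^2e_k^2,\\ f_{k+1}&\le f_k+C\alpha\|c_k\|-\gamma\alpha\|P_kg_k\|^2+C\alpha^2e_k^2.\end{aligned}$$

For small $\alpha$, the first inequality keeps the iterates in $\Omega$. The two together show that $f+(C+1)\|c\|$ decreases by at least $\frac\alpha2(\|c_k\|+\gamma\|P_kg_k\|^2)$ at each iteration. This function is bounded below on $\Omega$, and the result follows. **QED**

## 3 Random Polynomial Constraints

Let $X=S^n$ and

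$$c_i(x)=\langle\Xi_i,x^{\otimes d}\rangle,\qquad i=1,\dots,m, \tag{3.1}$$

where all entries of the tensors $\Xi_i$ are independent standard normal variables. These are the Kostlan polynomials of degree $d$.

Almost surely $c$ satisfies Assumption 2.1 and, by Sard's theorem, all feasible points are regular. Theorem 2.7 therefore applies in $\Re^{n+1}$ once the constraint $\|x\|^2=1$ is appended. It remains to decide whether breakdown occurs.

In this section $\varepsilon\in(0,1)$ is fixed and $n\to\infty$, with $1\le m<n$, $d\ge2$ and $\ln d=o(n)$. We put $N=p+1$ and $\gamma_0=(\ln3)/4$, so that (1.6) reads

$$\exp\big(\gamma_0\,p_*(d)^2\big)=d^{n/2}. \tag{3.2}$$

For $x\in S^n$ and $z\in x^\perp$, define the local representation

$$\hat c_x(z)=c\Big(\frac{x+z/\sqrt d}{\|x+z/\sqrt d\|}\Big)=(1+\|z\|^2/d)^{-d/2}\,c(x+z/\sqrt d).$$

Expanding (3.1) gives

$$D\hat c_x(0)=J,\qquad D^2(\lambda^T\hat c_x)(0)=\kappa G_\lambda-\lambda^Tc(x)I,\qquad G_\lambda=\sum_i\lambda_iG_i, \tag{3.3}$$

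where $\kappa=\sqrt{1-1/d}$. Here $c(x),J,G_1,\dots,G_m$ are independent, and $c(x)$ and $J$ have independent standard normal entries. Each $G_i$ is a GOE matrix, that is, a symmetric matrix with density proportional to $\exp(-\operatorname{tr}G^2/4)$. For a fixed unit vector $\lambda$, the restriction of $G_\lambda$ to a fixed subspace is again a GOE matrix.

Let $G^{(k)}$ be a GOE matrix of order $k$. We use two known results. The spectral measure of $G^{(k)}/\sqrt k$ satisfies a large deviation principle with speed $k^2$ and a good rate function (Ben Arous and Guionnet (1997)). The minimum of this function over the measures on $[0,\infty)$ is $\gamma_0$, and

$$\Pr(G^{(k)}\succeq0)=\exp\big(-(\gamma_0+o(1))k^2\big) \tag{3.4}$$

(Dean and Majumdar (2008)). We begin with three auxiliary estimates.

**Lemma 3.1** *Formula (3.4) also holds for $\Pr(G^{(k)}\succeq5I)$. Moreover, for each $\delta>0$ there is $\eta>0$ such that, for large $k$, the probability that $G^{(k)}$ has at most $\eta k$ eigenvalues below $-1$ is at most $\exp(-(1-\delta)\gamma_0k^2)$.*

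**Proof** The likelihood ratio of $G^{(k)}+5I$ with respect to $G^{(k)}$ has $s$-th moment $\exp(25s(s-1)k/4)$. By Hölder's inequality,

$$\Pr(G^{(k)}\succeq0)\le\Pr(G^{(k)}\succeq5I)^{1-1/s}e^{25(s-1)k/4}$$

for every $s>1$. This gives the first claim.

For large $k$, the second event puts the spectral measure in the closed set $\{\mu:\mu((-\infty,-\eta))\le\eta\}$. As $\eta\downarrow0$, these sets decrease to the set of measures on $[0,\infty)$. The rate function is good, so its infima over them tend to $\gamma_0$. **QED**

**Lemma 3.2** *The probability that $J$ has at least $k$ singular values not exceeding $1/n$ is at most $n^{k-k(p+k)/2}$.*

**Proof** On this event, $\|J^T\lambda\|\le\|\lambda\|/n$ on a $k$-dimensional subspace of $\Re^m$. By choosing a largest minor, we find a basis matrix of this subspace that contains a $k\times k$ identity matrix and has all entries in $[-1,1]$. Hence some $k$ rows of $J$ lie within $n^{-1/2}$ of the span of the other $m-k$ rows.

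Given the other rows, this confines $k(p+k)$ independent standard normal variables to $[-n^{-1/2},n^{-1/2}]$. There are at most $n^k$ choices of the rows. **QED**

**Lemma 3.3** *With probability tending to one,*

$$\|D^k\hat c_x(z)\|\le n\qquad\text{for all }x,\ z\text{ and }0\le k\le3. \tag{3.5}$$

**Proof** For a unit vector $\lambda$ and an orthonormal pair $x,u$, let $Y_k(\lambda,x,u)$ be the $k$-th derivative at $s=0$ of

$$\lambda^Tc\big(x\cos(s/\sqrt d)+u\sin(s/\sqrt d)\big).$$

This process in $s$ has covariance $\cos^d((s-s')/\sqrt d)$. So the variance of $Y_k$ is the $2k$-th moment of a normalized sum of $d$ random signs, which is at most $15$.

The function $Y_k$ is linear in $\lambda$. When the pair $x,u$ is rotated in a plane, it is a trigonometric polynomial of degree at most $d$ in the angle. Two pairs at distance $\delta$ are related by two plane rotations with angles $O(\delta)$. By Bernstein's inequality, $\sup|Y_k|$ is therefore at most twice the maximum over a net of $(Cd)^{3n+2}$ points. Since $\ln d=o(n)$, a union bound gives $\sup|Y_k|\le n/5$ with probability tending to one.

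A straight line in the variable $z$, with unit speed parameter $t$, corresponds to an arc of a great circle with parameter $s=\sqrt d\arctan(t/b)$, where $b\ge\sqrt d$. The first three derivatives of $s$ are at most one in modulus. The chain rule now bounds by $n$ all directional derivatives of $\lambda^T\hat c_x$ of order at most three. Finally, a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. **QED**

The next lemma counts the weak traps that can affect a given starting point. Counts of critical points on random algebraic manifolds in terms of GOE matrices appear in Gayet and Welschinger (2015). Here the dimension grows, and the manifold is conditioned to pass through $x_0$.

**Lemma 3.4** *Let $p\ge(1+\varepsilon)p_*(d)$ and fix $x_0\in S^n$. There is $\gamma=\gamma(\varepsilon)>0$ such that, for large $n$, with probability at least $1-e^{-2\gamma p^2}$ no weak trap $x$ has $c(x)$ on the open segment from $0$ to $c(x_0)$.*

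**Proof** Condition on $c(x_0)=y$. We may assume that $0<\|y\|\le n$, since this fails with probability at most $e^{-n^2/5}$. Put $\theta=y/\|y\|$. Multiply all lengths on $S^n$ by $\sqrt d$, so that the derivatives of $c$ are given by (3.3). The weak traps in question correspond to the zeros of (2.6) with $x\ne\pm x_0$, $\lambda^T\theta>0$, $0<t<\|y\|$ and $Q\succeq0$.

We shall see that the Gaussian vector $\Phi(x,\lambda,t)$ is nondegenerate at each such point. Its zeros are then almost surely nondegenerate. By the Kac–Rice formula (Azaïs and Wschebor (2009), Chapter 6), the expected number of these weak traps is

$$\int\rho(x,\lambda,t)\ \mathrm E\big[\,|\det D\Phi|\,1_{Q\succeq0}\ \big|\ \Phi=0\,\big]\,dx\,d\lambda\,dt, \tag{3.6}$$

where $\rho$ is the density of $\Phi(x,\lambda,t)$ at zero.

Fix $(x,\lambda,t)$, and rotate $\Re^m$ so that $\lambda$ is the last coordinate vector. Write $x_0=ax+se_1$, where $e_1$ is the first vector of an orthonormal basis of $x^\perp$, $s>0$ and $a^2+s^2=1$. Before any conditioning,

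$$c_i(x_0)=\sum_{k=0}^dw_k\xi_{ik},\qquad w_k=\binom dk^{1/2}a^{d-k}s^k .$$

The $\xi_{ik}$ are independent standard normal variables, with $\xi_{i0}=c_i(x)$, $\xi_{i1}=J_{i1}$ and $\sqrt2\,\xi_{i2}=(G_i)_{11}$. They are independent of all other entries of $J$ and of the $G_i$.

Given $c(x_0)=y$, the vectors $(\xi_{ik})_k$ are independent, with means $y_iw$ and covariance $I-ww^T$. The numbers $w_k^2$ are binomial probabilities, so

$$1-w_0^2\ge s^2,\qquad 1-w_0^2-w_1^2\ge s^4 .$$

The vector $\Phi$ consists of $c(x)-t\theta$ and the last row of $J$. It is therefore nondegenerate, and

$$\rho\le(2\pi)^{-(m+n)/2}s^{-(m+1)}e^{-R^2/2}, \tag{3.7}$$

where $R^2=(\mathrm E\Phi)^T(\operatorname{Cov}\Phi)^{-1}\mathrm E\Phi$.

Now condition also on $\Phi=0$, and let $J'$ consist of the first $m-1$ rows of $J$. The matrices $J'$ and $G_m$ remain independent. Only the first column of $J'$ and the entry $(G_m)_{11}=\sqrt2\,\xi_{m2}$ have changed their laws. That column and $\xi_{m2}$ form a Gaussian vector whose covariance is at most $I$ and whose mean has norm at most $n+R$. The Cauchy–Binet formula gives

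$$\mathrm E\det(J'J'^T)\le\frac{n!}{N!}\big(1+(n+R)^2\big). \tag{3.8}$$

The form $Q$ is the restriction of $\kappa G_m-t(\lambda^T\theta)I$ to the null space of $J'$. So $Q\succeq0$ forces $G_m\succeq0$ on the intersection of that space with $e_1^\perp$. This intersection has dimension at least $p$, and $G_m$ is a GOE matrix on it.

Also $|\det Q|\le(\|G_m\|_F+n)^N$. For fixed $\eta\in(0,1)$, Hölder's inequality and the usual bounds for Gaussian moments yield

$$\mathrm E\big[\,|\det Q|\,1_{Q\succeq0}\ \big|\ J'\big]\le\big(C_\eta n^2(1+R)\big)^N\Pr(G^{(p)}\succeq0)^{1-\eta}. \tag{3.9}$$

Insert (2.7) and (3.7)–(3.9) into (3.6), and use $e^{-R^2/2}(1+R)^{N+2}\le n^{O(N)}$. Since $p\ge2$, polar coordinates about $x_0$ give

$$\int s^{-(m+1)}dx\le\pi d^{n/2}|S^{n-1}| .$$

The integrals over $\lambda$ and $t$ contribute at most $n|S^{m-1}|$. By the duplication formula,

$$(2\pi)^{-(m+n)/2}|S^{n-1}|\,|S^{m-1}|\,n!=\frac{2n}{\sqrt\pi}\,2^{p/2}\,\frac{\Gamma((n+1)/2)}{\Gamma(m/2)}=n^{O(N)} .$$

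Hence (3.6) is at most

$$d^{n/2}\,n^{O(N)}\Pr(G^{(p)}\succeq0)^{1-\eta}.$$

By (3.2), $d^{n/2}\le\exp(\gamma_0p^2/(1+\varepsilon)^2)$. Moreover $N\ln n=o(p^2)$. The lemma follows from (3.4) when $\eta$ is small. **QED**

With somewhat more degrees of freedom, all weak traps disappear. The proof weighs the size of a net against a GOE large deviation, in the spirit of Montanari and Subag (2024).

**Lemma 3.5** *If $p\ge(1+\varepsilon)p_*(n^{12}d)$, then with probability tending to one there is no weak trap.*

**Proof** Take a net of mesh $n^{-4}/\sqrt d$ in $S^n$ and a net of mesh $n^{-2}$ in $S^{m-1}$. The number of pairs $(x,\lambda)$ of net points is at most

$$(9n^6\sqrt d)^{n+1}\le\exp\big((1+o(1))\gamma_0p^2/(1+\varepsilon)^2\big).$$

Choose $\delta>0$ with $1-\delta>(1+\varepsilon)^{-2}$, take $\eta$ from Lemma 3.1, and put $k=\lfloor\eta p\rfloor$. By Lemmas 3.1–3.3, with probability tending to one, (3.5) holds and every pair has two properties:

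(a) $J$ has rank $m$, and fewer than $k$ of its singular values are at most $1/n$;

(b) the restriction of $G_\lambda$ to the null space of $J$ has more than $k$ eigenvalues below $-1$.

Suppose that there is nevertheless a weak trap, with multiplier $\lambda^*$. Let $(x,\lambda)$ be the nearest pair. In the coordinates of $\hat c=\hat c_x$, the weak trap is a point $z^*$ with $\|z^*\|\le2n^{-4}$.

Let $V^*$ be the null space of $D\hat c(z^*)$. Let $V$ be spanned by the null space of $J$ and the right singular vectors with singular values at most $1/n$. By (a), $\dim V<p+k$.

A unit vector $u\in V^*$ has $\|Ju\|\le2n^{-3}$, so its projection $\tilde u$ on $V$ satisfies $\|u-\tilde u\|\le2n^{-2}$. Definition 2.2 and (3.5) now give

$$\tilde u^TD^2(\lambda^T\hat c)(0)\,\tilde u\ge-C/n,\qquad\lambda^Tc(x)\ge-C/n .$$

By (3.3), $G_\lambda\succeq-I$ on the projection of $V^*$ when $n$ is large. This projection is a subspace of $V$ of dimension $p+1$. It meets the null space of $J$ in dimension at least $p-k$, which contradicts (b). **QED**

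For the converse, let $d\ge12$ and define $\bar d$ by

$$1-1/\bar d=(nd)^{-6/(d-4)}. \tag{3.10}$$

Then $\bar d\ge(d-4)/(6\ln(nd))$. Also $\ln\bar d\ge(nd)^{-6/(d-4)}$, which implies $p_*(\bar d)\ge n^{1/8}/C$.

**Lemma 3.6** *If $d\ge12$ and $p\le(1-\varepsilon)p_*(\bar d)$, then with probability tending to one there is a trap.*

**Proof** For $x\in S^n$, let $\lambda$ be a unit left singular vector for the least singular value of $J$, with sign chosen so that $\lambda^Tc(x)\ge0$. Put $\Pi=I-\lambda\lambda^T$, and let $V$ be the null space of $\Pi J$. Let $E_x$ be the event that

(a) the least singular value of $J$ is at most $n^{-8}$, and the others exceed $1/n$;

(b) $1\le\lambda^Tc(x)\le2$;

(c) $G_\lambda\succeq5I$ on $V$.

We first show that $E_x$ and (3.5) produce a trap when $n$ is large. With $\hat c=\hat c_x$ and $K=4n^4$, put

$$\psi(z)=\lambda^T\hat c(z)+\tfrac K2\|\Pi(\hat c(z)-\hat c(0))\|^2 .$$

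By (3.3), $D^2(\lambda^T\hat c)(0)\succeq I$ on $V$. For $u=u_1+u_2$ with $u_1\in V$ and $u_2\perp V$, it follows that

$$u^TD^2\psi(0)u\ge\|u_1\|^2-2n\|u_1\|\|u_2\|+(4n^2-n)\|u_2\|^2\ge\tfrac12\|u\|^2 .$$

Since $\|D^3\psi\|\le21n^6$, we have $D^2\psi\succeq I/4$ for $\|z\|\le n^{-7}$. Since $\|\nabla\psi(0)\|\le n^{-8}$, there is a local minimizer $z^*$ with $\|z^*\|\le8n^{-8}$. Put

$$\lambda^*=\lambda+K\Pi(\hat c(z^*)-\hat c(0))=\lambda+O(n^{-3}).$$

Then $D\hat c(z^*)^T\lambda^*=0$. By (a), $D\hat c(z^*)$ has rank $m-1$, and by (b), $\lambda^{*T}\hat c(z^*)>0$. On the null space of $D\hat c(z^*)$, the Hessian of $\lambda^{*T}\hat c$ agrees with $D^2\psi(z^*)$. So $z^*$ is a trap.

Next we bound $\tau=\Pr(E_x)$, which does not depend on $x$. By Lemma 3.2, the first $m-1$ rows of $J$ have least singular value above $1/n$ with probability at least $1/2$. Given these rows, the last row lies within $n^{-8}$ of their span with probability at least $(n^{-9}/2)^N$. These two events imply (a), by interlacing.

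The independence in (3.3) now gives $\tau\ge n^{-CN}\Pr(G^{(N)}\succeq5I)$. Using Lemma 3.1, (3.2) and $p_*(\bar d)\ge n^{1/8}/C$, we conclude that

$$\bar d^{\,n/2}\,\tau\to\infty,\qquad\ln(1/\tau)=O(n^2). \tag{3.11}$$

Finally we find many nearly independent events. Take a maximal set $\mathcal S\subset S^n$ whose distinct points satisfy $(x^Ty)^2\le1-1/\bar d$. For uniform $y\in S^n$, the variable $\sqrt{1-(x^Ty)^2}$ has density proportional to $s^{n-1}(1-s^2)^{-1/2}$. It is therefore at most $s$ with probability at most $s^n$. By maximality, $|\mathcal S|\ge\bar d^{\,n/2}$.

The event $E_x$ depends only on the projections of the $\Xi_i$ on a space $\mathcal T_x$. This space is the orthogonal sum, over sets of at most two tensor positions, of the products with $x^\perp$ in those positions and $\Re x$ in the others. There are at most $d^2$ summands.

The product of the projections on a summand of $\mathcal T_x$ and a summand of $\mathcal T_y$ has norm at most $|x^Ty|^{d-4}$. For distinct $x,y\in\mathcal S$, the product of the projections on $\mathcal T_x$ and $\mathcal T_y$ thus has norm at most $d^2(nd)^{-3}\le n^{-3}$.

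We apply the hypercontractive inequality of Nelson (1973). If two jointly Gaussian standard vectors have cross covariance of norm at most $\delta$, then events $E,E'$ determined by them satisfy $\Pr(E\cap E')\le(\Pr E\,\Pr E')^{1/(1+\delta)}$. By (3.11),

$$\Pr(E_x\cap E_y)\le\tau^{2-2n^{-3}}=(1+o(1))\tau^2$$

uniformly over distinct $x,y\in\mathcal S$. Since $|\mathcal S|\tau\to\infty$, Chebyshev's inequality shows that some $E_x$ occurs with probability tending to one. **QED**

We can now prove the main result.

**Theorem 3.7** *Let $c$ be given by (3.1), where $d\ge2$ and $\ln d=o(n)$, and fix $\varepsilon\in(0,1)$. With probability tending to one as $n\to\infty$, the following hold for all $q\ge0$ and all $f$ and $B$ as in Assumption 2.1.*

*(i) If $p\ge(1+\varepsilon)p_*(d)$, the flow (1.4) breaks down from at most a fraction $e^{-\gamma p^2}$ of $S^n$, where $\gamma=\gamma(\varepsilon)>0$.*

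*(ii) If $p\ge(1+\varepsilon)p_*(n^{12}d)$, it breaks down only from a null set.*

*(iii) If $d\ge12$ and $p\le(1-\varepsilon)p_*(\bar d)$, it breaks down from a nonempty open set.*

*If also $\ln d/\ln n\to\infty$, then (ii) and (iii) hold with $p_*(d)=\sqrt{2n\log_3d}$ in place of $p_*(n^{12}d)$ and $p_*(\bar d)$.*

**Proof** Consider the set of $x_0$ for which some weak trap has its value on the open segment from $0$ to $c(x_0)$. This set depends only on $c$. By Lemma 3.4 and Fubini's theorem, its expected normalized measure is at most $e^{-2\gamma p^2}$. Markov's inequality and Theorem 2.5(i) give (i).

Part (ii) follows from Lemma 3.5 and Theorem 2.5(i). Part (iii) follows from Lemma 3.6 and Theorem 2.5(ii) and (iii).

If $\ln d/\ln n\to\infty$, then $\ln(n^{12}d)=(1+o(1))\ln d$ and $\ln\bar d\ge(1-o(1))\ln d$. Applying (ii) and (iii) with $\varepsilon/2$ gives the last assertion. **QED**

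If $d\ge n^a$ for a fixed $a>0$, the bounds in (ii) and (iii) have the same order. For fixed $d\ge12$, they have orders $\sqrt{n\ln n}$ and $n^{1/2-3/(d-4)}$.

## 4 Two Examples

The first example is a deterministic class with no weak traps. For $Y\in\Re^{\ell\times r}$, with $r\le\ell$ and $m<\ell r$, let

$$c_i(Y)=\operatorname{tr}(C_iYY^T)-b_i,\qquad i=1,\dots,m, \tag{4.1}$$

where the $C_i$ are symmetric. These are the constraints of a factored semidefinite program. We make three assumptions:

- some $H\succeq0$ satisfies $\operatorname{tr}(C_iH)=b_i$ for all $i$;
- some combination of the $C_i$ is positive definite;
- every combination $\sum\lambda_iC_i$ with $\lambda\ne0$ has nullity less than $r$.

The last holds for almost all $(C_i)$ when $r(r+1)/2\ge m$, because symmetric matrices of nullity at least $r$ have codimension $r(r+1)/2$. The level sets of $\|c\|$ are bounded, and every $Y$ of rank $r$ is regular.

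We use the rank argument of Boumal, Voroninski and Bandeira (2020). At a weak trap, $S=\sum\lambda_iC_i$ satisfies $SY=0$, so $Yz=0$ for some unit vector $z$. Every direction $uz^T$ then lies in the null space of the Jacobian, and $Q$ takes the value $2u^TSu$ on it. Hence $S\succeq0$ and $\lambda^Tc(Y)=-\operatorname{tr}(SH)\le0$, contrary to (2.2). By Theorem 2.5, the flow becomes feasible in the limit from almost every starting point.

The second example shows that the number of null steps must be finite. Take

$$f(y,z)=y,\qquad c(y,z)=(y^2-1)^2+z^2-2. \tag{4.2}$$

The singular points are $(\pm1,0)$, where $Q=\operatorname{diag}(-8,-2)$, and the origin, where $Q=\operatorname{diag}(4,-2)$. None is a weak trap. So for every finite $q$, almost no trajectory breaks down.

Suppose instead that null steps are taken until $f$ is minimized on the current component of the level set of $c$. From any point of the open set $\{y>0,\ -2<c<-1\}$, the path is then

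$$z(t)=0,\qquad y(t)=\Big(1-\sqrt{2+e^{-t}c(x_0)}\Big)^{1/2}. \tag{4.3}$$

It reaches the singular origin at the finite time $t=\ln|c(x_0)|$.

Thus, for generic analytic constraints with bounded level sets, a fixed number of extra null steps neither creates nor removes the risk of breakdown. For random polynomial constraints, the dimension of the null space governs that risk.

Some questions are not settled here. We have no estimate of the step length $\bar\alpha$ in Theorem 2.7, and $B$ is a function of $x$ rather than the result of quasi-Newton updates. The exact threshold for fixed degree remains open. We also do not know whether a typical starting point, and not only an open set, leads to breakdown below the threshold.
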